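\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newcommand{\vb}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\DeclareMathOperator{\relu}{relu}
\DeclareMathOperator{\diag}{diag}

\newtheorem{dfn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prp}{Proposition}

\title{A short proof of the local Lipschitz bound\\ for ReLU networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the bound $\norm{\vb R\vb A\vb D}$ of Avant and Morgansen on the local Lipschitz constant of an affine-ReLU function. The original proof first maximizes a difference quotient of the ReLU. We avoid that problem by using a single observation: a non-positive number does not decrease when it is multiplied by a number in $[0,1]$. The proof needs no lemma, derivative, or theorem on convex functions. The same observation applies to max pooling, where it gives a local refinement of the known global constant. One induction then recovers the network-wide bound.
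\end{abstract}

\section{Introduction}

The output of a neural network can react strongly to a small change in its input \cite{Szegedy}. Lipschitz constants put a guaranteed limit on this effect. The usual estimate multiplies the norms of the weight matrices, and so makes no use of the fact that, near a given input, many ReLUs are off or only barely able to turn on.

Avant and Morgansen \cite{AM} exploit this fact one layer at a time. Their main theorem \cite[Thm.~2]{AM} replaces the norm of a weight matrix $\vb A$ by $\norm{\vb R\vb A\vb D}$. Here $\vb D$ deletes the inputs that cannot vary, and $\vb R$ scales each row by the slope of a chord of the ReLU. To prove it, they find the exact local Lipschitz constant of a scalar ReLU by showing that a difference quotient is monotone, and then apply the result in every coordinate.

Several other works are close to this one. An earlier paper by the same authors \cite{AM20} splits a line segment among the linear regions of the ReLU, and obtains bounds built from binary diagonal matrices. The works \cite{Huang,Muthukumar} delete the rows and columns of inactive neurons, but do not have the fractional entries of $\vb R$. The work of \cite{Entesari} studies the same kind of constant for smooth networks, under the name ``anchored Lipschitz constant''. Chord slopes of convex functions are also a standard tool of interval analysis (see \cite{Schnurr} and the work of Kolev and Ratz cited there), and convexity gives the shortest previous route to the theorem that we know. In network verification, chords are used to bound the ReLU \cite{Ehlers} and max pooling \cite{Boopathy} from above, and our elementwise estimates are relatives of those bounds.

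In this paper we keep the setting of \cite{AM} and its passage from elementwise estimates to a matrix norm, but we remove the scalar maximization on which its proof rests. If a neuron is off, its nominal pre-activation $y_0$ is negative. A perturbation that uses a fraction $\theta$ of the available range $h$ therefore reaches at most
\begin{equation}
y_0+\theta h\le\theta(y_0+h).
\label{eq:idea}
\end{equation}
Taking the ReLU of both sides gives the required estimate. If the neuron is on, the trivial estimate is already the required one.

Sections \ref{sec:norms} and \ref{sec:lip} fix notation, and Section \ref{sec:relu} contains the entire proof of the main theorem. Sections \ref{sec:pool} and \ref{sec:net} treat max pooling and whole networks. We compare proofs in Section \ref{sec:compare} and conclude in Section \ref{sec:conclusion}.

\section{Note about norms}\label{sec:norms}

We write $\norm{\cdot}$ for the Euclidean norm of a vector and the induced norm of a matrix. Theorem \ref{thm:relu} and its proof are unchanged for any $p$-norm, $1\le p\le\infty$.

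\section{Lipschitz constants}\label{sec:lip}

As in \cite{AM}, the local constant compares every input with one fixed nominal input.

\begin{dfn}
Let $\vb f:\mathbb R^n\to\mathbb R^m$, $\vb x_0\in\mathbb R^n$, and $\mathcal X\subset\mathbb R^n$. The \textbf{local Lipschitz constant} $L(\vb x_0,\mathcal X)$ is the least $L\ge0$ for which
\begin{equation}
\norm{\vb f(\vb x)-\vb f(\vb x_0)}\le L\norm{\vb x-\vb x_0}
\label{eq:lip}
\end{equation}
holds for all $\vb x\in\mathcal X$. The \textbf{global Lipschitz constant} is the least $L\ge0$ for which \eqref{eq:lip} holds for all $\vb x,\vb x_0\in\mathbb R^n$.
\end{dfn}

\section{Local Lipschitz bounds for affine-ReLU functions}\label{sec:relu}

\subsection{Affine-ReLU functions}

Let $\relu(y)=\max(0,y)$, applied elementwise to vectors. Given $\vb A\in\mathbb R^{m\times n}$ and $\vb b\in\mathbb R^m$, the affine-ReLU function sends $\vb x$ to $\vb z$, where
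\begin{equation}
\vb y=\vb A\vb x+\vb b,\qquad \vb z=\relu(\vb y).
\label{eq:layer}
\end{equation}
The values at the nominal input $\vb x_0$ are written $\vb y_0$ and $\vb z_0$, with entries $y_{0,i}$ and $z_{0,i}$.

\subsection{Input set}

Let $\epsilon\ge0$, and let $\vb D\in\mathbb R^{n\times n}$ be any diagonal matrix with diagonal entries in $\{0,1\}$. The input set is
\begin{equation}
\mathcal X=\{\vb x_0+\vb D\Delta\vb x \mid \norm{\Delta\vb x}\le\epsilon\}.
\label{eq:X}
\end{equation}
It consists of the points within distance $\epsilon$ of $\vb x_0$ that agree with $\vb x_0$ wherever the diagonal of $\vb D$ is zero. In \cite{AM} these fixed coordinates equal zero, but their values will not matter here. Since $\vb D(\vb x-\vb x_0)=\vb x-\vb x_0$ on $\mathcal X$, we have
\begin{equation}
\vb y-\vb y_0=\vb A\vb D(\vb x-\vb x_0),\qquad \vb x\in\mathcal X.
\label{eq:AD}
\end{equation}

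\subsection{Range of the affine function}

Define
\begin{equation}
\bar y_i\coloneqq\max_{\vb x\in\mathcal X}y_i,\qquad
h_i\coloneqq\bar y_i-y_{0,i}\ge0.
\label{eq:ybar}
\end{equation}
Negating $\Delta\vb x$ negates $y_i-y_{0,i}$, so $\abs{y_i-y_{0,i}}\le h_i$ on $\mathcal X$. For each $\vb x\in\mathcal X$ we can therefore write
\begin{equation}
\abs{y_i-y_{0,i}}=\theta_i h_i,\qquad 0\le\theta_i\le1.
\label{eq:theta}
\end{equation}
For computation, the Cauchy--Schwarz inequality gives $h_i=\epsilon\norm{\vb D\vb a_i}$ in the Euclidean case, where $\vb a_i^T$ is row $i$ of $\vb A$. The proof does not use this formula.

\subsection{Local Lipschitz constant upper bound}

\begin{thm}[Avant and Morgansen]\label{thm:relu}
Consider the function \eqref{eq:layer} on the input set \eqref{eq:X}. Let $\vb R=\diag(r_1,\dots,r_m)$, where
\begin{equation}
r_i\coloneqq
\begin{cases}
0, & y_i\text{ is constant on }\mathcal X,\\[2pt]
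\frac{\relu(\bar y_i)-\relu(y_{0,i})}{\bar y_i-y_{0,i}}, & \text{otherwise.}
\end{cases}
\label{eq:r}
\end{equation}
Then
\begin{equation}
L(\vb x_0,\mathcal X)\le\norm{\vb R\vb A\vb D}.
\end{equation}
\end{thm}

\begin{proof}
Fix $\vb x\in\mathcal X$ and an index $i$, and take $\theta_i$ from \eqref{eq:theta}. By definition, $r_ih_i=\relu(\bar y_i)-\relu(y_{0,i})$, even when $h_i=0$.

\textit{Case 1: $y_{0,i}\ge0$.} Here $r_ih_i=h_i$. Replacing a negative $y_i$ by zero moves it toward $y_{0,i}=z_{0,i}$, so
\[
\abs{z_i-z_{0,i}}\le\abs{y_i-y_{0,i}}=\theta_i r_ih_i.
\]

\textit{Case 2: $y_{0,i}<0$.} Here $y_{0,i}\le\theta_i y_{0,i}$, which gives $y_i\le y_{0,i}+\theta_ih_i\le\theta_i\bar y_i$. So
\[
\abs{z_i-z_{0,i}}=\relu(y_i)\le\theta_i\relu(\bar y_i)=\theta_i r_ih_i.
\]

In both cases the right side is $r_i\abs{y_i-y_{0,i}}$. By \eqref{eq:AD},
\[
\norm{\vb z-\vb z_0}\le\norm{\vb R(\vb y-\vb y_0)}
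\le\norm{\vb R\vb A\vb D}\,\norm{\vb x-\vb x_0}.\qedhere
\]
\end{proof}

This is the full statement of \cite[Thm.~2]{AM}, with the same matrices and with all degenerate cases included.

\section{Lipschitz constants of max pooling functions}\label{sec:pool}

\subsection{Maxima of affine functions}

To bound a whole network we also need max pooling, and the idea in \eqref{eq:idea} applies again. The non-positive number is now the difference between an entry and the maximum of its pooling region, both taken at the nominal input.

Keep the notation $\vb y$, $\mathcal X$, $\bar y_j$, and $h_j$ of Section \ref{sec:relu}. Given non-empty pooling regions $P_1,\dots,P_q\subset\{1,\dots,m\}$, which may overlap, let the output now be
\begin{equation}
z_i=\max_{j\in P_i}y_j,\qquad i=1,\dots,q.
\label{eq:max}
\end{equation}
Ordinary max pooling is the case $\vb A=\vb I$, $\vb b=\vb 0$. For $j\in P_i$ we have $\bar y_j-z_{0,i}\le h_j$, so we can define $\rho_{ij}\in[0,1]$ by
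\begin{equation}
\rho_{ij}h_j=\relu(\bar y_j-z_{0,i}),
\label{eq:rho}
\end{equation}
with $\rho_{ij}=0$ when $h_j=0$. Coefficients of this shape occur in the linear relaxation of max pooling in \cite{Boopathy}.

\begin{thm}\label{thm:max}
Consider the function \eqref{eq:max} on the input set \eqref{eq:X}. Let $\vb W=\diag(w_1,\dots,w_m)$, where $w_j=(\sum_{i:\,j\in P_i}\rho_{ij}^2)^{1/2}$. Then
\begin{equation}
L(\vb x_0,\mathcal X)\le\norm{\vb W\vb A\vb D}.
\end{equation}
\end{thm}

\begin{proof}
Fix $\vb x\in\mathcal X$ and an index $i$. If $z_i\ge z_{0,i}$, choose $j\in P_i$ with $y_j=z_i$. Otherwise choose $j\in P_i$ with $y_{0,j}=z_{0,i}$, and note that $y_j\le z_i$. Either choice gives
\[
\abs{z_i-z_{0,i}}\le(y_{0,j}-z_{0,i})+\abs{y_j-y_{0,j}}.
\]
The term in parentheses is non-positive, so multiplying it by $\theta_j$ does not decrease it. By \eqref{eq:theta} and \eqref{eq:rho},
\[
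\abs{z_i-z_{0,i}}\le\theta_j(\bar y_j-z_{0,i})\le\rho_{ij}\abs{y_j-y_{0,j}}.
\]
Hence
\[
\norm{\vb z-\vb z_0}^2\le\sum_i\sum_{j\in P_i}\rho_{ij}^2(y_j-y_{0,j})^2
=\norm{\vb W(\vb y-\vb y_0)}^2,
\]
and \eqref{eq:AD} finishes the proof.
\end{proof}

Theorem \ref{thm:relu} is also a special case of this result. Append a coordinate $y_{m+1}=0$ and take $P_i=\{i,m+1\}$, so that $w_i=r_i$ for $i\le m$ and $w_{m+1}=0$.

\subsection{Global Lipschitz constant}

The next statement is \cite[Thm.~3]{AM}. Its upper bound appeared earlier, with a short direct proof, in \cite[App.~A.1]{Bartlett}.

\begin{prp}\label{prp:pool}
Let $n_{\max}$ be the largest number of pooling regions that share an input. Then max pooling has global Lipschitz constant $\sqrt{n_{\max}}$.
\end{prp}

\begin{proof}
Apply Theorem \ref{thm:max} with $\vb A=\vb D=\vb I$ and $\vb b=\vb 0$. Since $w_j\le\sqrt{n_{\max}}$ for every $\vb x_0$ and $\epsilon$, the upper bound follows. If input $j$ lies in $n_{\max}$ regions, then equality is attained by $\vb 0$ and the $j$th standard basis vector.
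\end{proof}

The local bound can be strictly smaller. For the regions $\{1,2\}$ and $\{2,3\}$, with $\vb x_0=(1,0,1)$, $\vb D=\vb I$, and $0<\epsilon\le1$, we get $\vb W=\diag(1,0,1)$. The bound is then $1$ instead of $\sqrt2$.

\section{Network-wide bounds}\label{sec:net}

\subsection{Passing from one layer to the next}

Consider a network $\vb f=\vb f_K\circ\dots\circ\vb f_1$ of affine-ReLU, max pooling, and affine layers. Write $\vb x^{(k)}$ and $\vb x_0^{(k)}$ for the images of $\vb x$ and $\vb x_0$ after $k$ layers. We recall the procedure of \cite[Alg.~1]{AM}.

Start from $\epsilon_0=\epsilon$ and $\vb D_0=\vb I$, and let $\mathcal X_k$ be the set \eqref{eq:X} formed from $\vb x_0^{(k)}$, $\epsilon_k$, and $\vb D_k$. For $k=1,\dots,K$, define a number $L_k$ and a binary diagonal matrix $\vb D_k$ as follows, and put $\epsilon_k=L_k\epsilon_{k-1}$.
\begin{itemize}
\item \textit{Affine-ReLU:} $L_k=\norm{\vb R\vb A\vb D_{k-1}}$, with $\vb R$ and $\bar y_i$ computed on $\mathcal X_{k-1}$. Diagonal entry $i$ of $\vb D_k$ is zero exactly when $\bar y_i\le0$.
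\item \textit{Max pooling:} $L_k=\sqrt{n_{\max}}$. Diagonal entry $i$ of $\vb D_k$ is zero exactly when the diagonal of $\vb D_{k-1}$ vanishes on $P_i$.
\item \textit{Affine:} $L_k=\norm{\vb A}$ and $\vb D_k=\vb I$.
\end{itemize}

\subsection{Network-wide bound}

\begin{thm}\label{thm:net}
The network satisfies $L(\vb x_0,\mathcal X_0)\le L_1\cdots L_K$.
\end{thm}

\begin{proof}
Let $\vb x\in\mathcal X_0$, and suppose that $\vb x^{(k-1)}\in\mathcal X_{k-1}$. Theorem \ref{thm:relu}, Proposition \ref{prp:pool}, or the definition of the matrix norm gives
\begin{equation}
\norm{\vb x^{(k)}-\vb x_0^{(k)}}\le L_k\norm{\vb x^{(k-1)}-\vb x_0^{(k-1)}}\le\epsilon_k.
\label{eq:step}
\end{equation}
Each rule puts a zero on the diagonal of $\vb D_k$ only at an output that is constant on $\mathcal X_{k-1}$. Thus $\vb x^{(k)}$ and $\vb x_0^{(k)}$ agree there, and $\vb x^{(k)}\in\mathcal X_k$. By induction \eqref{eq:step} holds for every $k$, and chaining its first inequality proves the claim.
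\end{proof}

By Theorem \ref{thm:max}, the same proof allows $L_k=\norm{\vb W\vb D_{k-1}}$ at a max pooling layer.

\section{Comparison with other proofs}\label{sec:compare}

The proof of Theorem \ref{thm:relu} in \cite{AM} depends on a separate scalar theorem. That theorem evaluates a difference quotient for four sign patterns, differentiates two of the resulting expressions, and deduces monotonicity. Applying it then requires a check that the maximizing point differs from the nominal one. None of these steps occurs above. The exact scalar constant on the intervals in question becomes a consequence, because our estimate $\abs{z_i-z_{0,i}}\le r_i\abs{y_i-y_{0,i}}$ is an equality at $y_i=\bar y_i$. The scalar theorem of \cite{AM} also covers other subsets of the line, which the layer and network bounds do not need.

The original proof can be shortened by quoting the three-chord inequality, which says that the chord slopes of a convex function are non-decreasing in each endpoint. The result is about as long as our proof, but the quoted inequality is exactly the monotonicity that had to be established. A self-contained version must still prove it on both sides of the nominal point, and set aside the vanishing denominators. Inequality \eqref{eq:idea} reflects the same convexity, but it is just $y_0\le\theta y_0$ with $\theta h$ added to both sides. It holds whichever way the input moves and involves no division.

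For the network-wide bound, we also dispense with the lemma of \cite{AM} on general piecewise linear functions. One inequality serves both kinds of nonlinear layer.

\section{Conclusion}\label{sec:conclusion}

We have proved the local Lipschitz bound of Avant and Morgansen directly from the definitions, by scaling a negative pre-activation instead of maximizing a difference quotient. The same step bounds maxima of affine functions, and an induction gives the network-wide bound with the original constants. We have not tested how much the local max pooling bound gains on trained networks, and leave this for future work.

\end{document}
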